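# Competitive Refinement of Network-based Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

Network-based approximate linear programs (ALPs) bound the value of a deterministic dynamic program by combining $K$ aggregations of its state space. Nadarajah and Cire gave a polynomial-time version of this bound, which depends on a chordal completion of an auxiliary graph, and a separate scheme that disaggregates states until the bound is exact. We give one procedure that competes with every completion and every such disaggregation at once. For each $t$, its bound after $t$ iterations is at least as tight as the chordal bound under the best completions and the best disaggregation of $t$ states, and it ends with an optimal solution. These iterations take time polynomial in $t$, $K$ and the input size, provided that rewards are integer and certain queries about states can be answered in polynomial time. The initial bound can beat every chordal bound by a factor linear in $K$. On a family with a bounded number of stages, the number of queries is optimal up to a constant among deterministic algorithms. Matching the unrelaxed network ALP instead is NP-hard, although it is possible for fixed $K$ when the queries extend to products of networks.

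*Key words:* discrete optimization, approximate linear programming, state aggregation, chordal graphs, semidefinite programming

## 1. Introduction

Routing, scheduling and selection problems can often be written as longest-path problems over the states of a dynamic program (DP). The states are usually too numerous to list, so exact methods rely on optimistic bounds from smaller models. State aggregation supplies such a model, in the form of a network whose nodes are sets of states. Approximate linear programming allows several of these networks to be used together.

Nadarajah and Cire (2020) developed this combination and proved three theorems about it. Their synchronized network linear program, S-NLP, gives a bound $\overline V$ that is no worse than the bound $\overline V_k$ of any of its $K$ networks, but its size can be exponential in $K$. After a chordal completion $H$ of an auxiliary graph is chosen, a relaxation called RS-NLP gives a polynomial-time bound $\tilde V(H)$ with

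$$V^*\le \overline V\le \tilde V(H)\le \min_k \overline V_k, \tag{1}$$

where $V^*$ is the optimal value. Finally, a procedure called Identify repeatedly solves S-NLP and splits states off the networks, reaching $V^*$ after finitely many iterations.

These results do not say how good the chosen completion is, or how the work of Identify compares with the work that is necessary. Both choices matter. The best chordal bound is NP-hard to compute, and Identify can take exponentially many iterations when a linear number of splits would suffice (§6).

We show that neither choice has to be made. Let $V^{\rm ch}(t)$ be the best RS-NLP bound over all ways of disaggregating at most $t$ states and all chordal completions of the resulting graphs. Our procedure reports nonincreasing bounds $V^t$ with

$$V^*\le V^t\le V^{\rm ch}(t)\le \min_H\tilde V(H)\qquad\text{for every } t\ge 0,$$

and it stops with an optimal solution. With integer rewards and the state queries of Assumption 1, it computes $V^t$ in time polynomial in $t$, $K$ and the input size (Theorem 1). At $t=0$ this strengthens the tractability theorem of Nadarajah and Cire. As $t$ grows, it gives convergence with polynomial-time iterations and an instance-by-instance rate. For fixed $K$, and with the same queries available on products of networks, the guarantee also holds against S-NLP itself (Corollary 1).

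The proof has two main steps. First, the stable-set inequalities of the auxiliary graph describe exactly what all chordal completions imply together, so one semidefinite relaxation can replace them all. Second, each bound we compute comes with a short list of states, and any disaggregation with a better chordal bound must split one of them.

We review related work in §2 and fix notation in §3. We develop the bound in §4 and the procedure in §5. Separations and lower bounds follow in §6, and conclusions in §7. All proofs are in the appendix.

## 2. Literature Review

Networks of aggregated states go back to Christofides et al. (1981). ALPs are analyzed by de Farias and Van Roy (2003) and applied to discrete optimization by Toriello (2014). The potential heuristics of Pommerening et al. (2015) are their counterpart in planning. Our closest antecedent is Nadarajah and Cire (2020). We use the formulations of their preprint, and our comparisons refer to that version.

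Iterative refinement also underlies dynamic discretization discovery (Boland et al. 2017) and column elimination (van Hoeve 2022). Yarkony et al. (2026) refine several networks using dual information and prove finite convergence to the bound of the full formulation. Helber et al. (2026) compute a smallest discretization that removes the conflicts observed so far. Our guarantee is of a different kind, since it compares the entire run with the best disaggregation chosen in hindsight.

Such comparisons are familiar in heuristic search (Dechter and Pearl 1985). Our counting argument uses the standard device of taking every member of a set that each solution must meet. Chen et al. (2017) use it for bidirectional search, Bruce et al. (2005) for computing with uncertain data, and Amaldi and Kann (1998) for infeasible linear systems. The contribution here is to produce such a set in polynomial time for all chordal relaxations at once.

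Triangulating a compatibility graph appears in Jégou (1993), and Salamon and Jeavons (2008) exploit perfect compatibility graphs. We rely on the theta body (Grötschel et al. 1988), on subtree representations of chordal graphs (Gavril 1974), and on a covering argument of the type given by Frank (1976). Running the ellipsoid method with a relaxed oracle and then re-solving over the generated cuts follows Carr and Vempala (2002).

## 3. Background Material

We describe DPs and networks in §3.1, the existing bounds in §3.2, and disaggregation in §3.3.

### 3.1. Dynamic Programs and Networks

The DP has stages $1,\dots,N$ with disjoint finite state sets, and stage 1 contains only the root $s_1$. States at stage $N$ are *terminal*. Every other state $s$ has a possibly empty set of feasible actions. Action $x$ leads to a state $f(s,x)$ at the next stage and earns an integer reward $r(s,x)\in[-R,R]$, where $R\ge1$. A *solution* is a path from $s_1$ to a terminal state. We assume that one exists and write $V^*$ for the largest total reward.

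A *network* has, at each stage, disjoint nonempty sets of states called *nodes*, which together contain all reachable states. If $x$ is feasible at some state of node $u$, then $a=(u,x)$ is an *arc*. All successors of states of $u$ under $x$ must lie in one node, $\mathrm{head}(a)$. The optimistic reward $\bar r(a)$ is the largest $r(s,x)$ over states $s\in u$ at which $x$ is feasible. These are the standing assumptions of Nadarajah and Cire.

We are given $K$ networks, with $M$ nonterminal nodes and $A$ arcs in total. A state is *covered* if it lies in a node of every network. Successors of covered states are covered.

**Example 1.** Let $\Gamma$ be a graph on $\{1,\dots,K\}$, and let $N=K+3$. At stage $n\le K$ the state is $(x_1,\dots,x_{n-1})$, and the action $x_n\in\{0,1\}$ earns $x_n$. At stage $K+1$ there is one action. It leaves the vector unchanged and is feasible only if the vector encodes a possibly empty clique of $\Gamma$. The states at stage $K+2$ are these cliques, each with one action leading to the terminal state. The last two actions earn zero, so $V^*$ is the clique number $\omega(\Gamma)$. Network $k$ has two nodes at stages $k+1,\dots,K+2$, determined by $x_k$, and one node at every other stage. ■

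### 3.2. Synchronized and Chordal Bounds

Give each nonterminal node $u$ a weight $\beta_u$, and give terminal nodes weight zero. For a covered state $s$, let $v_\beta(s)$ be the sum of the weights of its $K$ nodes. For an arc $a=(u,x)$, put $d_a(\beta)=\beta_u-\beta_{\mathrm{head}(a)}$. In dual form, the S-NLP bound $\overline V$ is the minimum of $v_\beta(s_1)$ subject to

$$v_\beta(s)-v_\beta(f(s,x))\ge r(s,x) \tag{2}$$

for all covered $s$ and feasible $x$. Using network $k$ alone gives $\overline V_k$.

The *intersection graph* of a stage has the arcs of that stage as its vertices. Two arcs are adjacent if they belong to different networks, carry the same action, and leave nodes that share a state. A *chordal completion* is a chordal supergraph on the same vertices. It may join arcs of the same network. A *transversal* is a set of $K$ arcs with a common stage and action, one from each network.

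Given a completion for each stage, jointly denoted $H$, the RS-NLP bound $\tilde V(H)$ is the minimum of $v_\beta(s_1)$ subject to

$$\sum_{a\in C}d_a(\beta)\ge\min_{a\in C}\bar r(a)\qquad\text{for every transversal clique } C \text{ of } H. \tag{3}$$

Constraints (3) imply (2), and weights that are feasible for a single network satisfy (3). This gives (1). The preprint's Theorem 2 displays $\max_k$ in the last inequality, but its proof gives $\min_k$.

### 3.3. Disaggregation and State Queries

A set $D$ of nonterminal states is *closed* if it contains all predecessors of its members. *Splitting $D$ off* a network replaces each node $u$ by the singletons of $u\cap D$ and, if it is nonempty, the *residual node* $u\setminus D$. The result is again a network.

A *$t$-refinement* splits a closed set $D_k$ off each network $k$, where $|D_1\cup\dots\cup D_K|\le t$. The Disaggregate routine of Nadarajah and Cire splits off a state together with its ancestors, so every sequence of calls to it produces a refinement of this form. Splitting terminal states has no effect on any bound. Our benchmark is

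$$V^{\rm ch}(t):=\min\{\tilde V(H): H \text{ consists of chordal completions for a } t\text{-refinement}\}.$$

The networks are given as labeled graphs. The input size accounts for these graphs, $\log R$, and the encoding length of a state. Individual states are accessed as follows.

**Assumption 1.** *Given a closed set $D$ as a list, each of the following queries takes time polynomial in $|D|$ and the input size. Queries (b)–(d) report when no such state exists.*

*(a) List the feasible actions, rewards and successors of a given state.*

*(b) For an arc $(u,x)$, find a state of $u\setminus D$ that maximizes $r(s,x)$ among those where $x$ is feasible.*

*(c) For two nodes, find a common state outside $D$.*

*(d) For a given nonterminal state, find a predecessor outside $D$.*

Queries (b) and (c) are the search versions of the computations needed to write down RS-NLP after a disaggregation. Disaggregate itself enumerates predecessors. Example 1 satisfies the assumption, because cliques with prescribed coordinates can be listed with polynomial delay.

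## 4. A Bound without Chordal Completions

We characterize the joint strength of all completions in §4.1. We use this characterization to build a model in §4.2, and we bound its value in polynomial time in §4.3.

### 4.1. Completions and Stable Sets

Let $G$ be a graph whose vertices are partitioned into stable sets $U_1,\dots,U_K$. Write $y(I)=\sum_{v\in I}y_v$ and define

$$P(G)=\{y\ge0:\ y(I)\le1 \text{ for every stable set } I\},\qquad Q(G)=\Big\{y\in P(G):\sum_v y_v=K\Big\}.$$

Then $Q(G)$ is a possibly empty face of $P(G)$, and its points satisfy $y(U_k)=1$ for every $k$. For a completion $H$ of $G$, let $T(H)$ be the convex hull of the incidence vectors of cliques of $H$ with exactly one vertex in each $U_k$.

**Lemma 1.** *$Q(G)=\bigcap_H T(H)$, where $H$ ranges over all chordal completions of $G$.*

Perfection of $H$ alone does not give this result. It writes a point of $Q(G)$ as a mixture of cliques of $H$, but those cliques may take several vertices from one part and none from another.

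### 4.2. Residual Models

Fix a closed set $D$. An *exit state* is a nonterminal state $s\notin D$ that is reached from $s_1$ by a path whose other states all lie in $D$. If $s_1\notin D$, the root is the only exit state. Let $\rho_D(s)$ be the largest reward of such a path. Let $L(D)$ be the largest reward of a solution whose nonterminal states all lie in $D$, with $L(D)=-\infty$ if there is none. These quantities follow from a longest-path computation on $D$.

With one additional variable $z$, consider the constraints

$$z\ge-NR, \tag{4}$$

$$z\ge\rho_D(s)+v_\beta(s). \tag{5}$$

Let $W(D)$ be the minimum of $z$ subject to (4), to (5) for all exit states, and to (2) for all covered states outside $D$.

**Lemma 2.** $V^*\le\max\{L(D),W(D)\}$.

The model defining $W(D)$ has only $M+1$ variables, however large $D$ is. We now replace its constraints (2) by stronger ones that use only pairwise information.

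An arc $a=(u,x)$ is *live* if $x$ is feasible at some state of $u\setminus D$. Let $r_D(a)$ be the largest reward of $x$ at such a state. For a live arc $a$, define a graph $G_a$ as follows:

- Its vertices are the live arcs $b$ with the same stage and action as $a$ and with $r_D(b)\ge r_D(a)$.
- Two vertices are adjacent if they belong to different networks and their nodes share a state outside $D$.

This graph has at most $M$ vertices and is $K$-partite, with one part per network. We build the graphs by applying query (b) to every arc and query (c) to every pair of nonterminal nodes from different networks. The states returned are the *witnesses* of $D$.

For a set $Z$ of exit states, let $F(D,Z)$ be the minimum of $z$ subject to (4), to (5) for $s\in Z$, and to

$$\sum_{b\in G_a}y_b\,d_b(\beta)\ge r_D(a)\qquad\text{for every live } a \text{ and every } y\in Q(G_a). \tag{6}$$

### 4.3. Tractable Evaluation

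We do not compute $W(D)$ or $F(D,Z)$. A number between them is sufficient, and the theta body provides one.

**Proposition 1.** *Under Assumption 1, one can compute, in time polynomial in $|D|$ and the input size, a rational number $z$ and a set $Z$ of at most $M+1$ exit states such that*

$$W(D)\le z\le F(D,Z).$$

## 5. Dynamic ALP Method

In §5.1 we give a condition that every better disaggregation must satisfy. In §5.2 we turn it into an algorithm.

### 5.1. Improvement Condition

Call a state *marked* if it belongs to $Z$ or is a witness of $D$. All marked states lie outside $D$, and there are at most $(M+1)+A+\binom M2\le A+M^2+1$ of them.

**Proposition 2.** *Consider any refinement whose sets $D_1,\dots,D_K$ contain no marked state. Then $F(D,Z)\le\tilde V(H)$ for all chordal completions $H$ of its intersection graphs.*

The sets $D_k$ need not contain $D$ or be contained in it.

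### 5.2. Algorithm

**Algorithm 1** (Refine). Start with $D^0=\emptyset$. For $t=0,1,2,\dots$:

1. Compute $L(D^t)$, the witnesses of $D^t$, and the pair $(z_t,Z_t)$ of Proposition 1.
2. Report $V^t:=\min_{j\le t}\max\{L(D^j),z_j\}$.
3. If $L(D^t)\ge z_t$, return a solution attaining $L(D^t)$ and stop.
4. From each marked state, follow predecessors outside $D^t$ until reaching a state that has none. Add the states so reached to $D^t$ to obtain $D^{t+1}$.

Step 4 keeps the set closed. After the procedure stops, we let $V^t$ retain its last value.

**Theorem 1.** *For a DP with integer rewards and $K$ networks satisfying Assumption 1, the following hold.*

*(i) The bounds $V^t$ are nonincreasing, and for every $t\ge0$,*

$$V^*\le V^t\le V^{\rm ch}(t)\le\min_H\tilde V(H)\le\min_k\overline V_k .$$

*(ii) $|D^t|\le(A+M^2+1)\,t$, and iterations $0,\dots,t$ take time polynomial in $t$ and the input size. The degree of the polynomial does not depend on $K$.*

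*(iii) Refine stops after finitely many iterations and returns an optimal solution.*

Thus, whenever some polynomial-size disaggregation and some completions prove a bound, Refine proves it in polynomial time without being given either. The rate in (i) concerns the bound. As with Identify, an optimal solution may be found later than the optimal value.

The *product* of several networks has the nonempty intersections of their nodes as its nodes, and it is again a network. Adding products brings S-NLP into the benchmark.

**Corollary 1.** *Fix $j\le K$, and suppose that Assumption 1 holds for the family of all products of at most $j$ of the networks. Applied to this family, Refine computes $V^t$ in time polynomial in $t$ and the input size. This bound is at most $V^{\rm ch}(t)$, and at most the S-NLP bound of any $j$ of the networks after any $t$-refinement.*

For fixed $K$ we may take $j=K$. Then $V^0\le\overline V$, and $V^t$ is at least as tight as every bound that Identify could reach by splitting $t$ states.

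## 6. Analytical Study

We compare Refine with RS-NLP in §6.1 and with Identify in §6.2. In §6.3 we show that the quadratic overhead in Theorem 1 cannot be avoided.

### 6.1. Comparison with Chordal Bounds

Write $\chi$ for the chromatic number and $\mathrm{tw}$ for the treewidth.

**Proposition 3.** *In Example 1,*

$$V^*=\overline V=\omega(\Gamma),\qquad V^0\le\chi(\Gamma),\qquad V^{\rm ch}(0)=\mathrm{tw}(\Gamma)+1 .$$

*If $\Gamma$ is complete $g$-partite with $g\ge2$ classes of size $q\ge2$, then $V^0=V^*=g$, whereas $V^{\rm ch}(t)\ge q(g-1)/2$ for all $t<(q+1)^{g-2}$.*

For a balanced complete bipartite graph, $V^0=2$ and the best chordal bound is $K/2+1$. For fixed $q\ge4$ and growing $g$, Refine is exact at once, while RS-NLP needs a number of splits exponential in $K$.

The proposition also has two complexity consequences, both for networks with at most two nodes per stage. Computing $V^{\rm ch}(0)$ is NP-hard, since treewidth is (Arnborg et al. 1987). Computing any number in $[V^*,\overline V]$ is NP-hard as well. Unless P = NP, S-NLP therefore cannot replace the chordal benchmark in Theorem 1 when $K$ is unrestricted.

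### 6.2. Comparison with Identify

**Proposition 4.** *For every $N\ge4$ there is an instance with one network and one node per stage on which $V^{N-1}=V^*$, whereas Identify needs at least $2^{N-3}$ iterations to reach the bound $V^*$, however ties are broken.*

### 6.3. Number of Queries

Refine makes $O(N(A+M^2))$ queries per iteration. Consider any deterministic algorithm that is given the networks and accesses the DP only through Assumption 1. It may use only the root and states returned by earlier queries, but its computation is otherwise unrestricted.

**Proposition 5.** *Let $K\ge3$, $t\ge1$ and $K^m\ge p:=\binom K2(t+1)$. If such an algorithm always outputs a number in $[V^*,V^{\rm ch}(t)]$, then it makes at least $p$ queries on some instance with $N=m+3$, $M=KN$ and $A\le M^2$.*

For a constant $c$ and $t<K^c$, take $m=c+2$. The lower bound is then $\Omega(M^2t)$, and Refine matches it up to a factor depending only on $c$.

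## 7. Conclusions

Under the state queries of Assumption 1, a single procedure with polynomial-time iterations matches every bound obtainable from chordal completions and a given number of disaggregated states, and it converges to an optimal solution. The benchmark consists of the singleton splits used by Nadarajah and Cire, and we make no claim about more general changes to the networks. Our running-time analysis uses the ellipsoid method, and we have not tested the procedure numerically.

# Appendix

## EC.1. Cited Results

**Subtrees** (Gavril 1974). Every chordal graph is the intersection graph of a family of nonempty subtrees of a tree.

**Theta body** (Grötschel et al. 1988, §9.3). The theta body of the complement of $G$ contains the incidence vectors of all cliques of $G$, is contained in $P(G)$, and admits weak optimization in polynomial time. If a point is within $\varepsilon$ of this body, setting its negative entries to zero and dividing by $1+\varepsilon|V(G)|$ puts it in $P(G)$. Hence, given rational $c\ge0$ and $\eta>0$, one can find in polynomial time a rational $y\in P(G)$ with $c\cdot y\ge c(C)-\eta$ for every clique $C$.

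**Ellipsoid method** (Grötschel et al. 1988, Theorem 3.2.1). Suppose a routine either accepts a rational point or returns a linear inequality that the point violates. Given a ball and a volume threshold, the central-cut method calls the routine polynomially many times, at points of polynomial encoding length. It either finds an accepted point or ends with an ellipsoid of volume below the threshold that contains every point of the ball satisfying the returned inequalities.

## EC.2. Proofs

**Proof of Lemma 1.** Suppose $y\in T(H)$ for all $H$. For a stable set $I$ of $G$, the graph with all edges except those inside $I$ is a chordal completion. Thus $y(I)\le1$. Since $y\ge0$ and its entries sum to $K$, we have $y\in Q(G)$.

Conversely, let $y\in Q(G)$, and represent a completion $H$ by subtrees $\tau_v$ of a rooted tree $\tau$. For each subtree $J$ of $\tau$, put

$$c(J)=\max_k\ y(\{v\in U_k:\tau_v\subseteq J\}).$$

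If $J_1,\dots,J_l$ are disjoint, the vertex sets attaining these maxima are disjoint, and their union is stable in $G$. Indeed, vertices of one set lie in one part, and vertices of different sets are nonadjacent even in $H$. Therefore

$$c(J_1)+\dots+c(J_l)\le1. \tag{EC.1}$$

We next construct a probability distribution $\pi$ on the nodes of $\tau$ with $\pi(J)\ge c(J)$ for all $J$. Process the nodes from the leaves upward. Give node $i$ the least mass $\pi_i\ge0$ for which this inequality holds for all subtrees with top node $i$. If $\pi_i>0$, record one such subtree $J_i$ for which equality holds. Later steps do not change $\pi(J_i)$.

Now scan from the root downward, and select $J_i$ whenever $\pi_i>0$ and $i$ lies in no previously selected subtree. If two subtrees meet, the lower of their top nodes belongs to both. The selected subtrees are therefore disjoint. They contain all the mass, so the total mass is at most 1 by (EC.1). Add mass arbitrarily to make it 1.

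Fix $k$ and $X\subseteq U_k$. The connected components $J$ of $\bigcup_{v\in X}\tau_v$ are subtrees, and each $\tau_v$ with $v\in X$ lies in one of them. Hence

$$y(X)\le\sum_Jc(J)\le\pi\Big(\bigcup_{v\in X}\tau_v\Big).$$

This is Hall's condition for a transportation problem in which both sides have total mass 1. So there is a joint distribution of $(i,v)$, supported on pairs with $i\in\tau_v$, whose marginals are $\pi$ and the restriction of $y$ to $U_k$.

Draw $i$ from $\pi$. Then, for each $k$, draw $v_k\in U_k$ from the corresponding conditional distribution. All the subtrees $\tau_{v_k}$ contain $i$, so $\{v_1,\dots,v_K\}$ is a clique of $H$. Its expected incidence vector is $y$. □

**Proof of Lemma 2.** If all nonterminal states of an optimal solution lie in $D$, then $L(D)=V^*$. Otherwise, its first state $s$ outside $D$ is an exit state. Since $D$ is closed, all its later states also lie outside $D$. For any feasible $(\beta,z)$, summing (2) along the rest of the path and using (5) gives $z\ge V^*$. □

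**Proof of Proposition 1.** We proceed in five steps.

*Step 1: sizes of solutions.* Give the first network weight $(N-n)R$ at stage $n$, give the other networks weight zero, and set $z=NR$. This point is feasible for the programs defining $W(D)$ and $F(D,Z)$. By (4), both have optimal values in $[-NR,NR]$.

It suffices to impose (6) at the vertices of $Q(G_a)$, which are vertices of $P(G_a)$. By Cramer's rule, the coordinates of each vertex of $P(G_a)$ have a common denominator of at most $M!$. Each constraint of either program can thus be scaled to have integer data of absolute value at most $M!\,NR$. Put

$$\Delta=(M+1)!\,(M!\,NR)^{M+1}.$$

By Cramer's rule again, each program has an optimal solution whose coordinates have numerators and denominators at most $\Delta$ in absolute value. Call such a solution *small*. Define

$$\delta=\frac1{4\Delta^2},\qquad \eta=\frac{\delta}{2NK},\qquad \Lambda=M!\,(4K\Delta+R),\qquad \mathcal B=[-2\Delta,2\Delta]^M .$$

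All these numbers have polynomial encoding length.

*Step 2: valid cuts.* For a live arc $a$ and $y\in P(G_a)$, consider

$$\sum_{b\in G_a}y_b\big(\Lambda-d_b(\beta)\big)\le\Lambda K-r_D(a). \tag{EC.2}$$

Every $\beta\in\mathcal B$ that satisfies (6) satisfies all these inequalities. It is enough to check vertices $y$ of $P(G_a)$. If $y\in Q(G_a)$, then (EC.2) is (6). Otherwise $\sum_by_b\le K-1/M!$. Since $|d_b(\beta)|\le4\Delta$, the left side is then at most $\Lambda(K-1/M!)+4K\Delta=\Lambda K-R$.

*Step 3: a test for a value $\zeta\ge-NR$.* Run the ellipsoid method on $\beta$, starting from a ball containing $\mathcal B$, with volume threshold $(2\eta)^M$. At a query point, first check membership in $\mathcal B$, and check (5) with $z=\zeta$ for all exit states. There are at most $A|D|+1$ exit states. The nodes containing each of them are found by following arcs along a path to it.

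Then, for each live $a$, apply the theta-body result to $G_a$ with the nonnegative weights $\Lambda-d_b(\beta)$, and check (EC.2) for the point $y$ obtained. Return a violated inequality if one is found, and accept otherwise.

Suppose $\beta$ is accepted. Then every transversal clique $C$ of $G_a$ satisfies $\sum_{b\in C}d_b(\beta)\ge r_D(a)-\eta$. Take a covered state $s\notin D$ and a feasible action $x$. The corresponding $K$ arcs form a transversal clique of $G_a$, where $a$ is the one with least $r_D$, and $r_D(a)\ge r(s,x)$. Thus (2) is violated by at most $\eta$. Adding $(N-n)\eta$ to the stage-$n$ weights of the first network repairs all these violations. Hence

$$W(D)\le\zeta+N\eta\le\zeta+\delta. \tag{EC.3}$$

*Step 4: a failed test.* Suppose no point is accepted. Let $\Pi$ be the linear program that minimizes $z$ subject to (4), to $\beta\in[-\Delta,\Delta]^M$, and to the returned inequalities of types (5) and (EC.2), with $z$ again a variable. It has polynomial size. It is feasible by Steps 1 and 2.

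We claim that its value exceeds $\zeta-\delta$. Otherwise, take an optimal $\beta$, add $2(N-n)\eta$ to every stage-$n$ weight, and perturb each weight by at most $\eta$. No $d_b$ decreases, no $v_\beta(s)$ increases by more than $2NK\eta=\delta$, and the point stays in $\mathcal B$. A cube of volume $(2\eta)^M$ then satisfies all returned inequalities with $z=\zeta$. This contradicts the volume of the final ellipsoid.

Solve $\Pi$, and keep only the at most $M+1$ constraints in the support of a basic optimal dual solution. This leaves the optimal value unchanged. Let $Z$ be the set of exit states whose constraints are kept. By Step 2, a small optimal solution for $F(D,Z)$ satisfies all kept constraints. Hence

$$F(D,Z)>\zeta-\delta. \tag{EC.4}$$

*Step 5: bisection and rounding.* Start with $\zeta^-=-NR$, $\zeta^+=NR$ and $Z=\emptyset$. Test the midpoint. On acceptance it replaces $\zeta^+$. On failure it replaces $\zeta^-$, and $Z$ is updated. By (EC.3) and (EC.4), we always have $W(D)\le\zeta^++\delta$ and $F(D,Z)\ge\zeta^--\delta$. Stop when $\zeta^+-\zeta^-\le\delta$.

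Using continued fractions, compute the largest fraction $z\le\zeta^++\delta$ with denominator at most $\Delta$. Since $W(D)$ is such a fraction, $W(D)\le z$. Moreover,

$$z\le F(D,Z)+3\delta<F(D,Z)+\Delta^{-2}.$$

Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$, so $z\le F(D,Z)$. □

**Proof of Proposition 2.** Let $\gamma$ be optimal for RS-NLP on the refined networks with completions $H$, and put $z=\tilde V(H)$. For an original node $u$ of network $k$, let $\beta_u$ be the weight that $\gamma$ gives to $u\setminus D_k$, or zero if this set is empty. We show that $(\beta,z)$ is feasible for $F(D,Z)$.

Constraint (4) holds because $z\ge V^*>-NR$. A state $s\in Z$ is marked, so it lies in a residual node of every refined network, and $v_\beta(s)=v_\gamma(s)$. Summing (2) for $\gamma$ along a path attaining $\rho_D(s)$ gives $\rho_D(s)+v_\gamma(s)\le v_\gamma(s_1)=z$. This is (5).

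Let $b=(u,x)$ be a live arc of network $k$. Its witness $w$ lies outside $D_k$. Thus $b'=(u\setminus D_k,x)$ is an arc of the refined network, and $\bar r(b')\ge r_D(b)$. Since $D_k$ is closed, $f(w,x)\notin D_k$. The head of $b'$ is therefore $\mathrm{head}(b)\setminus D_k$, and $d_b(\beta)=d_{b'}(\gamma)$.

If $b_1$ and $b_2$ are adjacent in $G_a$, the witness for their two nodes is not split off, so $b_1'$ and $b_2'$ are adjacent as well. The subgraph of $H$ induced by $\{b':b\in G_a\}$ is thus a chordal completion of a copy of $G_a$.

By Lemma 1, each $y\in Q(G_a)$ is a convex combination of transversal cliques $C$ of this subgraph. For each of them, (3) gives

$$\sum_{b'\in C}d_b(\beta)\ge\min_{b'\in C}\bar r(b')\ge r_D(a).$$

Averaging proves (6). □

**Proof of Theorem 1.** Lemma 2 and Proposition 1 give $V^*\le\max\{L(D^j),z_j\}$ for every $j$. Hence $V^t\ge V^*$, and monotonicity holds by definition. If the procedure stops at iteration $j$, then $V^*\le L(D^j)\le V^*$. The returned solution is then optimal, and $V^j=V^*$.

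(i) The last two inequalities follow from the definition of $V^{\rm ch}$ and (1). It remains to show $V^t\le V^{\rm ch}(t)$. Fix a $t$-refinement and completions attaining $V^{\rm ch}(t)$, and let $D'=\bigcup_kD_k$. This set is closed and has at most $t$ states.

Suppose $V^t>V^{\rm ch}(t)$. Then the procedure does not stop in iterations $0,\dots,t$. Since $L(D^j)\le V^*\le V^{\rm ch}(t)$, we have

$$F(D^j,Z_j)\ge z_j>V^{\rm ch}(t)\qquad\text{for } j=0,\dots,t.$$

By Proposition 2, $D'$ contains a state marked in iteration $j$. Being closed, it also contains the state reached from that one in Step 4 of the algorithm, which lies in $D^{j+1}\setminus D^j$. These $t+1$ states are distinct, contradicting $|D'|\le t$.

(ii) Each iteration adds at most one state per marked state, using at most $N$ predecessor queries for each. This gives the size bound, and Proposition 1 gives the running time.

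(iii) If an iteration marks no state, then there are no live arcs and $Z_t=\emptyset$. So $W(D^t)\le z_t\le F(D^t,\emptyset)=-NR<V^*$. Lemma 2 then gives $L(D^t)=V^*>z_t$, and the procedure stops. Every iteration that does not stop therefore enlarges $D^t$, and the state space is finite. □

**Proof of Corollary 1.** The enlarged family has polynomial size for fixed $j$. By Theorem 1, it suffices to bound its chordal benchmark.

Take a $t$-refinement of the original networks and completions $H$. Make each arc of the added networks adjacent to all other arcs of its stage, which preserves chordality. Weights that satisfy (3) for $H$, extended by zero, satisfy (3) for the enlarged family. Its benchmark is therefore at most $V^{\rm ch}(t)$.

Next, take $j$ networks, a $t$-refinement of them, and weights $\gamma$ feasible for its S-NLP. Split $\bigcup_kD_k$ off their product. The function $v_\gamma$ is constant on each node of the resulting network, so it defines feasible weights for that single network. By (1), the benchmark of the enlarged family is at most $v_\gamma(s_1)$. □

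**Proof of Proposition 3.** Give weight $-1$ to each node of network $k$ that records $x_k=1$, and weight zero to the others. Then add a constant $\zeta$ to all nonterminal nodes of the first network, so that $v_\beta(s_1)=\zeta$.

At stages $1,\dots,K+1$, constraints (2), (3) and (6) hold with equality. At stage $K+2$, write $(k,0)$ and $(k,1)$ for the two arcs of network $k$. The arcs $(k,1)$ induce a copy of $\Gamma$, and each $(k,0)$ is adjacent to all arcs of the other networks. The constraints at this stage say that $\zeta$ is at least the number of ones in the state or transversal, or at least $\sum_ky_{(k,1)}$.

- Taking $\zeta=\omega(\Gamma)$ satisfies (2), so $\overline V=V^*$.
- Taking $\zeta=\chi(\Gamma)$ satisfies (6), because each color class is stable. Hence $V^0\le F(\emptyset,Z_0)\le\chi(\Gamma)$.
- The least clique number of a chordal completion of $\Gamma$ is $\mathrm{tw}(\Gamma)+1$. Take such a completion and make all arcs $(k,0)$ adjacent to every other arc. Then $\zeta=\mathrm{tw}(\Gamma)+1$ satisfies (3).

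For the reverse inequality, consider any completions $H$ and a set $X$ whose arcs $(k,1)$ form a clique of $H$. The DP reaches the incidence vector of $X$ at stage $K+1$ with reward $|X|$. The nodes of this state carry a transversal clique, since at that stage any two nodes of different networks intersect. Its heads carry the transversal clique formed by $(k,1)$ for $k\in X$ and $(k,0)$ for $k\notin X$. Summing (2) along the path, and (3) for these two cliques, gives $\tilde V(H)\ge|X|$. Some such $X$ has $|X|\ge\mathrm{tw}(\Gamma)+1$.

Now let $\Gamma$ be complete $g$-partite, so that $\omega(\Gamma)=\chi(\Gamma)=g$. At stages $K+1$ and $K+2$, each arc is feasible at no fewer than $(q+1)^{g-2}$ states, and each intersecting pair of nodes shares at least that many. If $t<(q+1)^{g-2}$, all these arcs and adjacencies survive on the residual nodes of any $t$-refinement.

In a completion at stage $K+2$, at most one class of $\Gamma$ fails to be a clique, since two such classes would give a chordless 4-cycle. So the union of some $g-1$ classes is a clique. This union has at least $2^{q(g-1)-1}\ge(q+1)^{g-2}>t$ subsets of size at least $q(g-1)/2$. For one such subset $X$, the corresponding state at stage $K+1$ is not split off. The preceding argument, applied to residual nodes, gives $\tilde V(H)\ge|X|$. □

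**Proof of Proposition 4.** The root has two actions. The first earns 0 and enters a binary tree with $2^{N-3}$ states at stage $N-1$, each leading to its own terminal state. All rewards in the tree are zero. The second action earns $-2$ and enters a single path whose rewards are zero except for the last, which is 1. All states at stage $N-1$ use the same action label. Thus $V^*=0$.

Splitting off the root and the nonterminal states of the single path is an $(N-1)$-refinement with bound 0. Theorem 1 gives $V^{N-1}=V^*$.

As long as no state of the single path is split off, and some tree state at stage $N-1$ is not split off, the network has a path of value 1. Network paths that start with the second action have value at most $-1$, so no optimal flow uses that action. Identify follows true transitions from the root along positive flow, and calls Disaggregate on a state reached in this way. That state descends from the first action. Each call therefore splits off no state of the single path and at most one tree state at stage $N-1$. □

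**Proof of Proposition 5.** We define a base instance in which all rewards are zero unless stated otherwise.

- Stages $1,\dots,m+1$ contain a complete $K$-ary tree, and each network has one node per stage there. Each leaf has an action *stop*, leading to a common state $o$.
- At stage $m+2$, network $k$ has two nodes, $\{o\}$ and $w_k$. Every state at this stage has the same single action, leading to the terminal state. It earns 1 except at $o$.
- For each $k$, there are $p$ unreachable states at stage $m+1$ that belong to network $k$ only. Each has an action *go*, leading to a state that belongs to $w_k$ only.
- For each pair $j<k$, there is a *pile* of $p$ states without predecessors that belong to $w_j$ and $w_k$ only.

Here $N=m+3$, $M=KN$ and $A=K(Km+4)\le M^2$. Suppose the algorithm stops on this instance after fewer than $p$ queries. We give two instances with the same network graphs for which all the answers remain valid.

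Each query returns at most one pile state. So some pile, say that of $j<k$, has had at most $t$ members returned. Delete unreturned members until exactly $t$ remain. This invalidates no answer. Splitting the pile off networks $j$ and $k$ is now a $t$-refinement. Its intersection graph at stage $m+2$ is the disjoint union of the clique on the nodes $\{o\}$, a $K$-clique with one edge removed, and $t$ isolated edges. This graph is chordal. Since $K\ge3$, its only transversal clique is the first, which has reward zero. Zero weights therefore satisfy (3), and $V^{\rm ch}(t)\le0$.

Return to the base instance. Since $K^m\ge p$, query (a) was never applied to some leaf. Give this leaf the action *go*, leading to a new state that belongs to every $w_k$ and earns 1. Then $V^*=1$. No answer is invalidated. The leaf's actions were never listed, no optimistic reward increases, and every query that could return the new state or action had already found a valid answer among the $p$ available states.

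The algorithm gives the same output on both instances. That output must be at most 0 on the first and at least 1 on the second, a contradiction. □
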